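# Reinforcement Learning with a Monotone Value Function and Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning when the optimal value function is monotone in a known order on the states, while rewards and transitions are otherwise arbitrary. The convergence theory of monotone approximate dynamic programming requires the Bellman operator to preserve monotonicity. General exploration methods depend on parameters, such as the Bellman rank, that can be exponential in the horizon for monotone problems. We show that the shape of the optimal value function is enough to make exploration tractable. Given any finite class $\mathcal F$ of value–policy pairs with monotone values that contains an optimal pair, our algorithm has regret $\widetilde{\mathcal O}(H^{4/3}(A\log|\mathcal F|)^{1/3}T^{2/3})$ over $T$ episodes with horizon $H$ and $A$ actions. We prove a lower bound that matches in $T$, $A$ and $\log|\mathcal F|$. If one knows only that $Q^*$ is monotone on $N$ ordered states, the regret is $\widetilde{\mathcal O}(H^{3/2}(A\log N)^{1/4}T^{3/4})$. These guarantees need no Bellman completeness, coverage, smoothness or simulator. They are statistical: the algorithm enumerates $\mathcal F$.

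## 1 Introduction

In many sequential decision problems it is easy to say which of two states is better and hard to say by how much. A healthier machine is worth more than a worn one, and more of a freely disposable resource is never worse. Monotone value functions of this kind arise in maintenance, energy storage, medical treatment and finance (Puterman, 1994; Jiang and Powell, 2015). The same structure appears when a learner is given a score that ranks states correctly but is not calibrated.

We ask whether this ordinal knowledge suffices for exploration. In the basic case, the optimal value at step $h$ of an episodic Markov decision process (MDP) is

$$V_h^*(x)=g_h(\phi(x)),\tag{1}$$

where $\phi$ is a known score and $g_h$ is an unknown non-decreasing link. Rewards and transitions may depend on all of $x$. They need not be monotone, and neither need the values of suboptimal policies.

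Two obstacles stand in the way. First, an assumption on optimal values alone is usually too weak. Exponentially many episodes can be necessary when $Q^*$ lies in a class of small log-cardinality (Krishnamurthy et al., 2016), or even when it is linear (Weisz et al., 2021). Second, optimism fails for monotone classes. It can approach a jump of $g_h$ one state at a time, for exponentially many episodes (Proposition 5.2).

Our algorithm replaces the most optimistic value by an upper *quantile* of a weighted set of hypotheses. Working backward in time, it sets aside every hypothesis that exceeds this quantile anywhere by more than a small margin. Monotonicity guarantees that little weight is set aside. Each action is then supported by a non-negligible group of hypotheses, all of which are tested by the same transition.

**Contribution.** Our results are the following.

1. We prove that monotonicity of $V^*$, together with realizability of an optimal value–policy pair, gives regret of order $T^{2/3}$. The bound is polynomial in $H$ and independent of the number of states (Theorem 4.9). It extends to partial orders covered by $w$ chains.
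2. We show that its dependence on $T$, $A$, $w$ and $\log|\mathcal F|$ is optimal (Theorem 5.1).
3. For a completely unknown link we obtain regret of order $T^{3/4}$, with logarithmic dependence on the number of scores. If $Q^*$ is monotone, the learner needs only the order (Corollary 4.10).
4. The upper bounds follow from a theorem for arbitrary value classes, stated in terms of a parameter we call the *envelope number* (Theorem 4.7). This parameter does not involve the dynamics.

### 1.1 Related Works

Papadaki and Powell (2002) and Jiang and Powell (2015) enforce monotonicity within approximate dynamic programming. The latter prove asymptotic convergence when the dynamic programming operator preserves monotonicity and every state is visited infinitely often. Chatterjee and Sen (2021) obtain the minimax regret $\widetilde\Theta(T^{2/3})$ for two-armed contextual bandits with monotone rewards. This is the case $H=1$, in which the learner does not influence the states it sees. The ordered MDPs of Zhuo et al. (2026) are a different model, in which the state can only move down the order.

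Assumptions on optimal values alone are known to suffice for known state aggregations (Dong et al., 2019), Lipschitz $Q^*$ (Sinclair et al., 2019), and jointly linear $Q^*$ and $V^*$ (Du et al., 2021). For general monotone functions on $N$ points, these bounds are polynomial in $N$. Other results require deterministic dynamics and bounded eluder dimension (Wen and Van Roy, 2017), bounded Bellman rank or Bellman eluder dimension (Jiang et al., 2017; Jin et al., 2021), or coverability (Xie et al., 2023; Mhammedi et al., 2024). All of these parameters can be of order $N$ in our setting. To our knowledge, it was not known whether monotonicity of optimal values alone permits a sample complexity polynomial in $H$ and $\log N$. Table 1 summarizes the comparison.

**Table 1.** Guarantees when $Q^*$ is monotone on ordered states.

| Method | Further requirement | Guarantee |
|---|---|---|
| Jiang and Powell (2015) | operator preserves monotonicity; all states revisited | convergence |
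| Chatterjee and Sen (2021) | $H=1$, $A=2$ | $\widetilde{\mathcal O}(T^{2/3})$ |
| Dong et al. (2019) | none | $\widetilde{\mathcal O}(\mathrm{poly}(H)\sqrt{NAT})$ |
| Jiang et al. (2017) | realizable class $\mathcal F$ | polynomial in a rank that can be $N-1$ |
| This work | realizable monotone class $\mathcal F$ | $\widetilde{\mathcal O}(H^{4/3}(A\log\lvert\mathcal F\rvert)^{1/3}T^{2/3})$ |
| This work | none | $\widetilde{\mathcal O}(H^{3/2}(A\log N)^{1/4}T^{3/4})$ |

Several of our ingredients have precedents. Testing value–policy pairs through Bellman residuals, and competing with the best valid pair, come from Jiang et al. (2017). Our reweighting is a relative of EXP4 (Auer et al., 2002), and its high-probability analysis resembles that of Neu (2015). Following a small optimistic minority of hypotheses is familiar from apple tasting (Helmbold et al., 2000). The envelope number is a one-sided margin variant of the star number (Hanneke and Yang, 2015; Foster et al., 2021). Lemma 4.4 uses a greedy independent-set argument of the kind used for feedback graphs (Alon et al., 2017).

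### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and $u_+=\max(u,0)$. For a distribution $p$ on a finite set, $p(C)$ is the mass of $C$. The notation $\lesssim$ hides universal constants, and $\widetilde{\mathcal O}$ also hides logarithms of $T$, $A$ and the inverse failure probability. Inequalities between functions hold pointwise. All sets and functions are assumed measurable.

## 2 Problem Setting

The MDP has state space $\mathcal X$, action set $[A]$ with $A\ge2$, and horizon $H$. Its initial distribution, reward distributions and transitions are unknown. Rewards are non-negative, and their sum from any step and state to the end of the episode is at most $1$. The interaction is shown in Box 1.

> **Box 1: Online interaction.** In each episode $t=1,\dots,T$:
>
> 1. A state $x_1$ is drawn from the initial distribution.
> 2. For $h=1,\dots,H$, the learner sees $x_h$ and chooses $a_h$. It receives a reward $r_h$ and moves to $x_{h+1}$.
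> 3. The return of the episode is $G_t=\sum_{h=1}^H r_h$.

For a bounded function $V$, let

$$(\mathcal T_hV)(x,a)=\mathbb E[r_h+V(x_{h+1})\mid x_h=x,\ a_h=a].$$

The optimal values satisfy $V^*_{H+1}=0$, $Q_h^*=\mathcal T_hV^*_{h+1}$ and $V_h^*=\max_aQ_h^*(\cdot,a)$. With $J^*=\mathbb EV_1^*(x_1)$, the regret is

$$R(T)=TJ^*-\sum_{t=1}^TG_t.$$

The learner knows a preorder $\preceq$ on $\mathcal X$ and a partition of $\mathcal X$ into $w$ *chains*, that is, sets in which any two states are comparable. A function $V$ is *monotone* if $x\preceq y$ implies $V(x)\le V(y)$. The *levels* are the equivalence classes of $\preceq$. Model (1) has $w=1$, and its levels correspond to the values of $\phi$. An ordered resource paired with one of $w$ unordered market conditions gives $w$ chains.

A *hypothesis* is a sequence $f=(V_h^f,\pi_h^f)_{h\le H}$ with $V_h^f:\mathcal X\to[0,1]$ and $\pi_h^f:\mathcal X\to[A]$. We set $V^f_{H+1}=0$ and $J^f=\mathbb EV_1^f(x_1)$. The algorithm works with a finite class $\mathcal F$ of hypotheses. No shape constraint is ever placed on their policies.

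## 3 Proposed Algorithm

We divide the episodes into $K=\lceil\log_2(T+1)\rceil$ epochs. Epoch $k$ has length $n_k=2^{k-1}$, and the last one is stopped after episode $T$. Each epoch starts from uniform weights and pursues a target return $v_k$.

The inputs are $\mathcal F$, $T$, a margin $\eta\in(0,1/2]$, a failure probability $\beta\in(0,1/2]$, and an upper bound $\bar e$ on the envelope number of Definition 4.1. For monotone classes one can take $\bar e=w/\eta$. Set

$$\delta=\frac1{8H\bar e},\qquad \kappa=\frac A\delta,\qquad L=\log\frac{K|\mathcal F|}{\beta},$$

$$\gamma_k=\frac1{12H}\min\Big\{\frac1\kappa,\sqrt{\frac{L}{\kappa n_k}}\Big\},\qquad \varepsilon_k=4H\eta+18H\sqrt{\frac{\kappa L}{n_k}}.$$

> **Algorithm 1: Quantile Peeling**
>
> Set $v_1=1$. For epoch $k=1,\dots,K$:
>
> 1. Set $\mu(f)=1$ for all $f\in\mathcal F$.
> 2. In each episode of the epoch:
>    - Normalize $\mu$ to a distribution $p$.
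>    - Compute $(U_h,\mathcal F_h)_{h\le H}$ by (2) and (3).
>    - Choose the actions by (4).
>    - Update $\mu$ by (6).
> 3. With $\bar G_k$ the average return of the epoch, set $v_{k+1}=\min\{1,\ \tfrac14v_k+\tfrac34(\bar G_k+\varepsilon_k)\}$.

**Peeling.** Start with $\mathcal F_{H+1}=\mathcal F$ and $U_{H+1}=0$. For $h=H,\dots,1$, define

$$U_h(x)=\max\big\{u:\ p(\{f\in\mathcal F_{h+1}:V_h^f(x)\ge u\})\ge\delta\big\},\tag{2}$$

$$\mathcal F_h=\{f\in\mathcal F_{h+1}:\ V_h^f(x)\le U_h(x)+\eta\text{ for all }x\}.\tag{3}$$

Lemma 4.4 shows that (2) is well defined. Hypotheses are set aside for the current episode only.

**Action selection.** The supporters of action $a$ at state $x$ are

$$C_h(x,a)=\{f\in\mathcal F_{h+1}:\ V_h^f(x)\ge U_h(x),\ \pi_h^f(x)=a\}.$$

The learner plays

$$a_h\in\arg\max_a\,p(C_h(x_h,a)).\tag{4}$$

Write $C_h=C_h(x_h,a_h)$. By (2), $p(C_h)\ge\delta/A=1/\kappa$. We also put $C_0=\mathcal F_1$.

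**Reweighting.** After the episode, compute the residuals

$$D_0=v_k-U_1(x_1)-2\eta,\qquad D_h=U_h(x_h)-r_h-U_{h+1}(x_{h+1})-2\eta\quad(h\in[H]).\tag{5}$$

Each residual is charged to the corresponding supporters:

$$\mu(f)\leftarrow\frac{\mu(f)}{\prod_{h=0}^H(1+y_h(f))},\qquad y_h(f)=\gamma_k\frac{\mathbf 1\{f\in C_h\}}{p(C_h)}D_h.\tag{6}$$

### 3.1 Complexity of the peeling step

If the values are monotone and there are $N$ levels, an episode costs $\mathcal O(HN|\mathcal F|\log|\mathcal F|)$ operations. Like OLIVE and GOLF (Jiang et al., 2017; Jin et al., 2021), the algorithm does not run in time polynomial in $\log|\mathcal F|$.

## 4 Regret Analysis

We first bound the weight removed by peeling, then analyze one epoch, and finally combine the epochs. Proofs not given here are in Appendix A.

### 4.1 The weight removed by peeling

**Definition 4.1 (Envelope number).** The envelope number $e(\eta)$ of $\mathcal F$ is the largest $k\ge1$ for which there are a step $h$, hypotheses $f_1,\dots,f_k\in\mathcal F$ and states $x_1,\dots,x_k$ with

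$$V_h^{f_i}(x_i)>V_h^{f_j}(x_i)+\eta\qquad\text{for all }i\ne j.$$

Thus $e(\eta)$ counts how many functions can each be on top somewhere, with margin $\eta$.

**Proposition 4.2.** If every $V_h^f$ is monotone, then $e(\eta)\le w/\eta$.

**Remark 4.3 (Other shapes).** Adding one fixed function to all values leaves $e(\eta)$ unchanged. If $V:[0,1]\to[0,1]$ is concave, then $V(x)+2\min(x,1-x)$ takes values in $[0,2]$, is non-decreasing on $[0,1/2]$, and is non-increasing on $[1/2,1]$. The proof of Proposition 4.2 therefore gives $e(\eta)\le4/\eta$ for concave classes. For linear classes the envelope number can be exponential in the dimension, in agreement with the lower bound of Weisz et al. (2021).

**Lemma 4.4.** Suppose $\bar e\ge e(\eta)$. For every distribution $p$ with full support, the functions $U_h$ are well defined and take values in $[0,1]$. Moreover,

$$p(\mathcal F_{h+1}\setminus\mathcal F_h)\le2\delta\, e(\eta)\quad\text{for all }h,\qquad\text{and hence}\qquad p(\mathcal F_1)\ge3/4.$$

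This lemma is what avoids an exponential dependence on $H$. A learner that keeps following one group of hypotheses may lose a factor $A$ of the group at every vote. Our algorithm recruits a new group of mass at least $\delta$ at each step, and the costs of doing so add over the steps.

### 4.2 The return of one epoch

**Definition 4.5 (Valid hypothesis).** A hypothesis $f$ is $\eta$-valid if, for all $h$ and $x$,

$$V_h^f(x)\le(\mathcal T_hV_{h+1}^f)(x,\pi_h^f(x))+\eta.$$

For example, let $\pi$ be a deterministic Markov policy with value functions $V_h^\pi$. If $V_h^\pi-\eta\le V_h\le V_h^\pi$ for all $h$, then the hypothesis $(V,\pi)$ is $\eta$-valid.

**Lemma 4.6.** Suppose $\bar e\ge e(\eta)$. Fix an $\eta$-valid $f^\circ\in\mathcal F$ and an epoch $k$, and number the episodes of this epoch from $1$. With probability at least $1-\beta/K$, simultaneously for all $m$ up to its length,

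$$\sum_{t=1}^m(v_k-G_t)\le\frac43\,m\,(v_k-J^{f^\circ})_++n_k\varepsilon_k.$$

The proof rests on two facts. The residuals (5) telescope, so the total weight falls when the returns miss the target. On the other hand, whenever $f^\circ$ is charged at a step $h\ge1$, peeling ensures that the residual has non-positive mean. Its weight therefore cannot fall quickly.

### 4.3 Regret Upper Bound

**Theorem 4.7.** Let $\mathcal F$ be any finite class with $e(\eta)\le\bar e$, and let $f^\circ\in\mathcal F$ be $\eta$-valid. With probability at least $1-\beta$, Algorithm 1 satisfies

$$TJ^{f^\circ}-\sum_{t=1}^TG_t\le1+8H\eta T+175\sqrt{H^3A\,\bar e\,L\,T}.$$

*Proof.* Work on the event that Lemma 4.6 holds in all $K$ epochs. Write $J=J^{f^\circ}$ and $\Delta_k=v_k-J$. Let $\rho_k$ be the sum of $J-G_t$ over epoch $k$.

We first show that $\Delta_k\ge0$ for all $k\le K$. This is clear for $k=1$. If $\Delta_k\ge0$ and $k<K$, Lemma 4.6 gives $v_k-\bar G_k\le\frac43(v_k-J)+\varepsilon_k$. Equivalently, $J\le\frac14v_k+\frac34(\bar G_k+\varepsilon_k)$. Since also $J\le1$, we get $\Delta_{k+1}\ge0$.

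For $k<K$, the definition of $v_{k+1}$ gives $\Delta_{k+1}\le\frac14\Delta_k+\frac34(\varepsilon_k-\rho_k/n_k)$. As $n_{k+1}=2n_k$, this rearranges to

$$\rho_k\le\tfrac13n_k\Delta_k-\tfrac23n_{k+1}\Delta_{k+1}+n_k\varepsilon_k.$$

For the last epoch, Lemma 4.6 directly gives $\rho_K\le\frac13n_K\Delta_K+n_K\varepsilon_K$. Summing and using $\Delta_k\ge0$,

$$\sum_{k=1}^K\rho_k\le\tfrac13+\sum_{k=1}^Kn_k\varepsilon_k.$$

Finally, $n_K\le T$, so $\sum_kn_k\le2T$ and $\sum_k\sqrt{n_k}\le3.42\sqrt T$. Substituting $\kappa=8HA\bar e$ completes the proof. ∎

We now specialize to monotone classes. If a prescribed margin below exceeds $1/2$, the stated bound is at least of order $T$ and holds for every learner.

**Assumption 4.8 (Monotone realizability).** Every $V_h^f$ with $f\in\mathcal F$ is monotone, and $\mathcal F$ contains $(V^*,\pi^*)$ for some policy $\pi^*$ that is greedy with respect to $Q^*$.

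**Theorem 4.9.** Under Assumption 4.8, run Algorithm 1 with $\eta=(HAwL/T)^{1/3}$ and $\bar e=w/\eta$. With probability at least $1-\beta$,

$$R(T)\lesssim H^{4/3}(wAL)^{1/3}\,T^{2/3}.$$

*Proof.* The pair $(V^*,\pi^*)$ is valid by the Bellman equation. Apply Proposition 4.2 and Theorem 4.7, noting that $\sqrt{H^3A\bar eLT}=H\eta T$. ∎

No value class has to be supplied, since one can be built from the order.

**Corollary 4.10 (Unknown link).** Suppose there are $N$ levels. In each case below, the inputs of Algorithm 1 can be chosen so that the bound holds with probability at least $1-\beta$.

(a) If every $V_h^*$ is monotone and a known finite class $\Pi$ contains a policy greedy with respect to $Q^*$, then

$$R(T)\lesssim H^{3/2}w^{1/2}\big(A\log(N+1)\big)^{1/4}T^{3/4}+H^{4/3}\Big(wA\log\frac{K|\Pi|}\beta\Big)^{1/3}T^{2/3}.$$

(b) If every $Q_h^*(\cdot,a)$ is monotone, then, with no further information,

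$$R(T)\lesssim H^{3/2}w^{1/2}\Big(A\log\frac{ANK}\beta\Big)^{1/4}T^{3/4}.$$

In case (b), a uniformly chosen policy among those played is $\epsilon$-optimal in expectation after $\widetilde{\mathcal O}(H^6w^2A\log(N+1)/\epsilon^4)$ episodes.

**Remark 4.11 (The role of $\Pi$).** Some information about actions is needed in (a). Take $H=1$ and a uniform initial state, and let one random action in each of $N$ states pay $1$. Then $V_1^*\equiv1$ is monotone, but every first visit to a state costs at least $1/2$ in expectation. Optimality, however, is not needed. In any MDP, the proof of (a) gives the same bound relative to any fixed $\pi\in\Pi$ whose own value functions are monotone.

**Remark 4.12 (Continuous scores).** In model (1), suppose $\phi$ takes values in $[0,1]$ and the links are $\alpha$-Hölder with constant $B\ge1$, where $\alpha\in(0,1]$. Round scores down to a grid of mesh $(\eta/2B)^{1/\alpha}$ and values down to multiples of $\eta/2$. This lowers $V^*$ by at most $\eta$, so (a) holds with $\log(N+1)$ replaced by $\alpha^{-1}\log(2BT)$. The exponent of $T$ does not depend on $\alpha$.

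## 5 Lower Bounds

### 5.1 Optimality of the rate

**Theorem 5.1.** Let $A$ be even, $w$ a power of two and $d$ a positive integer. Suppose $d\ge2\log_2T$, $T\ge wAd$ and $H\ge1+\log_2T$. There are a preorder with $w$ chains and a class with $|\mathcal F|\le4^d$ such that every learner has

$$\mathbb E R(T)\ge\frac1{512}(wAd)^{1/3}T^{2/3}$$

on some MDP satisfying Assumption 4.8. This holds even when the transitions are known.

With $\beta=1/T$ we have $L\lesssim d$ for this class. Theorems 4.9 and 5.1 therefore match up to a constant times $H^{4/3}$. The dependence on $w$ also marks the limit of what an order can offer. The coordinatewise order on the plane contains arbitrarily many mutually incomparable chains, so it admits no comparable guarantee.

### 5.2 Comparison with optimism

Call a learner *optimistic* if it always plays the policy of a hypothesis that predicts the highest initial value among those consistent with its observations. The next example is noiseless, so no confidence level is involved.

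**Proposition 5.2.** For every $H\ge2$ there are a deterministic MDP with two actions and $N=2^{H-1}$ totally ordered states, and a class of $N$ hypotheses satisfying Assumption 4.8, for which an optimistic learner has $R(T)\ge\frac14\min(T,N-1)$. The Bellman rank, the Bellman eluder dimension at scales below $1/2$, and the coverability coefficient are all at least $N-1$.

On this instance, Theorem 4.9 gives regret $\widetilde{\mathcal O}(H^{5/3}T^{2/3})$.

## 6 Conclusions

Under realizability, monotonicity of the optimal value function makes online exploration statistically tractable for arbitrary dynamics. For finite classes we determined the minimax regret up to a polynomial factor in the horizon. The mechanism is that few monotone functions can each rise above all the others, so an upper quantile of the hypotheses dominates most of them at all states simultaneously.

Three questions remain open. For a completely unknown link our exponent is $3/4$, while our lower bound has exponent $2/3$. We do not know whether the factor $\log N$ in Corollary 4.10 can be removed while keeping the bound polynomial in $H$. We also do not know whether its guarantees can be achieved in time polynomial in $H$, $A$, $w$, $T$ and $\log N$.

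## Appendix A: Missing Proofs

### A.1 Proof of Proposition 4.2

Since $w/\eta\ge1$, it suffices to consider a configuration in Definition 4.1 with $k\ge2$. Then $V_h^{f_i}(x_i)>\eta$ for every $i$. Relabel the states of the configuration that lie in one chain as $x_1\preceq\dots\preceq x_s$. By the definition and by monotonicity,

$$V_h^{f_{i+1}}(x_{i+1})>V_h^{f_i}(x_{i+1})+\eta\ge V_h^{f_i}(x_i)+\eta.$$

Hence $1\ge V_h^{f_s}(x_s)>s\eta$. Summing over the chains gives $k\le w/\eta$. ∎

### A.2 Proof of Lemma 4.4

We use backward induction on $h$. Each later step has removed mass at most $2\delta\bar e=1/(4H)$, so $p(\mathcal F_{h+1})\ge3/4\ge\delta$. As $\mathcal F$ is finite, the maximum in (2) is attained at one of the values $V_h^f(x)\in[0,1]$. Its maximality gives

$$p(\{g\in\mathcal F_{h+1}:V_h^g(x)>U_h(x)\})<\delta\qquad\text{for all }x.\tag{7}$$

Let $\mathcal B=\mathcal F_{h+1}\setminus\mathcal F_h$. For each $f\in\mathcal B$, choose $x_f$ with $V_h^f(x_f)>U_h(x_f)+\eta$. Define a directed graph on $\mathcal B$, with loops, by

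$$f\to g\quad\Longleftrightarrow\quad V_h^g(x_f)\ge V_h^f(x_f)-\eta.$$

If $f\to g$, then $V_h^g(x_f)>U_h(x_f)$. By (7), every out-neighborhood has mass less than $\delta$. For any non-empty $\mathcal B'\subseteq\mathcal B$,

$$\sum_{g\in\mathcal B'}p(g)\,p(\{f\in\mathcal B':f\to g\})=\sum_{f\in\mathcal B'}p(f)\,p(\{g\in\mathcal B':f\to g\})<\delta\,p(\mathcal B').$$

So some $g\in\mathcal B'$ has an in-neighborhood within $\mathcal B'$ of mass less than $\delta$.

Starting from $\mathcal B'=\mathcal B$, select such a vertex and delete it together with its in-neighbors and out-neighbors. Repeat until nothing remains. Each selection deletes mass less than $2\delta$. No arc joins two distinct selected vertices, so the selected hypotheses and their states satisfy Definition 4.1. There are therefore at most $e(\eta)$ selections, and $p(\mathcal B)\le2\delta e(\eta)$. Summing over $h$ gives $p(\mathcal F_1)\ge3/4$. ∎

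### A.3 Proof of Lemma 4.6

Condition on the history before the epoch and drop the index $k$. Let $S(f)=\sum_{h=0}^H|y_h(f)|$. We have $|D_h|\le3$. We also have $1/p(C_h)\le\kappa$ for all $h$, where the case $h=0$ follows from Lemma 4.4. Hence

$$S(f)\le3(H+1)\gamma\kappa\le\tfrac12.$$

In particular, all factors in (6) are positive and $p$ keeps full support.

If $n<\kappa L$, then $\varepsilon>1$ and the claim is trivial. Assume $n\ge\kappa L$, so that $\gamma=\sqrt{L/(\kappa n)}/(12H)$.

**The total weight.** Expand each factor of $\prod_h(1+y_h)^{-1}$ as a geometric series. The terms of total degree $j$ sum to at most $S^j$ in absolute value. Since $S\le1/2$,

$$\prod_{h=0}^H(1+y_h)^{-1}\le1-\sum_{h=0}^Hy_h+2S^2.$$

In episode $t$, the linear term telescopes:

$$\sum_fp(f)\sum_{h=0}^Hy_h(f)=\gamma\sum_{h=0}^HD_h=\gamma\big(v-G_t-2(H+1)\eta\big).$$

For the quadratic term, the Cauchy–Schwarz inequality gives

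$$2\sum_fp(f)S(f)^2\le2(H+1)\gamma^2\sum_{h=0}^H\frac{D_h^2}{p(C_h)}\le72H^2\kappa\gamma^2.$$

Let $\mu_m$ denote the weights after $m$ episodes. Using $1+u\le e^u$ and $2(H+1)\le4H$,

$$\sum_f\mu_m(f)\le|\mathcal F|\exp\Big(-\gamma\sum_{t=1}^m(v-G_t)+4H\eta\gamma m+72H^2\kappa\gamma^2m\Big).\tag{8}$$

**The weight of $f^\circ$.** Fix an episode and a step $h\ge1$. Condition on the history up to $x_h$, which determines $a_h$ and $C_h$. If $f^\circ\notin C_h$, then $y_h(f^\circ)=0$.

If $f^\circ\in C_h$, then $a_h=\pi_h^{f^\circ}(x_h)$ and $U_h(x_h)\le V_h^{f^\circ}(x_h)$. Moreover $f^\circ\in\mathcal F_{h+1}$, so $V_{h+1}^{f^\circ}\le U_{h+1}+\eta$; for $h=H$ this holds because both functions vanish. Validity now gives

$$U_h(x_h)\le(\mathcal T_hV_{h+1}^{f^\circ})(x_h,a_h)+\eta\le(\mathcal T_hU_{h+1})(x_h,a_h)+2\eta.$$

Thus $D_h$ has non-positive conditional mean. In both cases, $1+y_h(f^\circ)$ has conditional mean at most $1$.

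For $h=0$, condition on the history before the episode, which determines $C_0$ and $U_1$. If $f^\circ\in C_0$, then $U_1\ge V_1^{f^\circ}-\eta$, so $D_0$ has conditional mean at most $v-J^{f^\circ}$. Since $p(C_0)\ge3/4$, the factor $1+y_0(f^\circ)$ has conditional mean at most $1+\gamma b$ in all cases, where $b=\frac43(v-J^{f^\circ})_+$.

By the tower property, $e^{-\gamma bm}/\mu_m(f^\circ)$ is a positive supermartingale with initial value $1$. Ville's maximal inequality shows that, with probability at least $1-\beta/K$,

$$\mu_m(f^\circ)\ge\frac\beta Ke^{-\gamma bm}\qquad\text{for all }m.\tag{9}$$

**Combining the bounds.** Since $\mu_m(f^\circ)\le\sum_f\mu_m(f)$, inequalities (8) and (9) give, for $m\le n$,

$$\sum_{t=1}^m(v-G_t)\le bm+4H\eta n+\frac L\gamma+72H^2\kappa\gamma n.$$

The last two terms equal $12H\sqrt{\kappa Ln}$ and $6H\sqrt{\kappa Ln}$, so the right-hand side is $bm+n\varepsilon$. ∎

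### A.4 Proof of Corollary 4.10

Let $\mathcal G$ be the set of monotone functions with values in $\eta\mathbb Z\cap[0,1]$. On each chain, each of the at most $1/\eta$ sets $\{V\ge j\eta\}$ with $j\ge1$ is one of at most $N+1$ upper segments. Hence $|\mathcal G|\le(N+1)^{w/\eta}$.

In both cases $V_h^*$ is monotone. Therefore $V_h^\circ=\eta\lfloor V_h^*/\eta\rfloor$ belongs to $\mathcal G$, and $V_h^*-\eta\le V_h^\circ\le V_h^*$. We take $\bar e=w/\eta$.

**Case (a).** Let $\mathcal F=\mathcal G^H\times\Pi$ and $\ell=\log(K|\Pi|/\beta)$. Then $L\le(Hw/\eta)\log(N+1)+\ell$. The hypothesis $f^\circ=(V^\circ,\pi^*)$ is $\eta$-valid, and $J^{f^\circ}\ge J^*-\eta$. Theorem 4.7 gives

$$R(T)\lesssim1+H\eta T+\frac{H^2w}{\eta}\sqrt{AT\log(N+1)}+\sqrt{\frac{H^3Aw\ell T}{\eta}}.$$

Choose $\eta=\max(\eta_1,\eta_2)$, where

$$\eta_1=\Big(\frac{H^2w^2A\log(N+1)}T\Big)^{1/4},\qquad\eta_2=\Big(\frac{HAw\ell}T\Big)^{1/3}.$$

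Every term is then $\lesssim H\eta T$, which proves (a).

**Case (b).** Call a non-empty set of the form $\{x\text{ in a given chain}:V_h(x)=j\eta\}$ a *cell* of $V_h$. There are at most $2w/\eta$ cells. Let $\mathcal F$ contain all hypotheses for which $V_h\in\mathcal G$ and $\pi_h$ is constant on each cell of $V_h$. Then $\log|\mathcal F|\le(2Hw/\eta)\log(A(N+1))$.

Each cell of $V_h^\circ$ has a least state $x_0$, because there are finitely many levels. On that cell, let $\pi_h^\circ$ play an action $a$ that is optimal at $x_0$. For every $x$ in the cell,

$$V_h^\circ(x)=V_h^\circ(x_0)\le Q_h^*(x_0,a)\le Q_h^*(x,a)\le(\mathcal T_hV^\circ_{h+1})(x,a)+\eta.$$

Thus $(V^\circ,\pi^\circ)\in\mathcal F$ is $\eta$-valid. Repeat case (a) with $\ell=\log(K/\beta)$ and with $2\log(A(N+1))$ in place of $\log(N+1)$. If $\eta_2>1$, the claimed bound is trivial. Otherwise $\eta_2\le(HAw\ell/T)^{1/4}$, which gives the stated form. ∎

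### A.5 Proof of Theorem 5.1

A *descent* on a coordinate in $\{0,\dots,2^s-1\}$ lasts $s$ steps. At its $l$-th step, action $1$ subtracts $2^{s-l}$ if the result is non-negative. In all other cases the coordinate is unchanged. Starting from $2^s-1$, every value can be reached.

Let $m$ be the smallest power of two with $m\ge8(T/(wAd))^{1/3}$. Set

$$g=\frac1{2m},\qquad M=\frac{wmA}2,\qquad n=\Big\lfloor\frac{4T}M\Big\rfloor.$$

The hypotheses of the theorem imply $2^{d/2}\ge T\ge2d$, so $d\ge8$. They also give $8\le m<16(T/(wAd))^{1/3}\le16T/(wAd)$. It follows that

$$wm\le T,\qquad8\le M\le T,\qquad n\le T/2,\qquad g^2n\le\frac{2T}{wAm^3}\le\frac d4.$$

**The instances.** A state is a triple $(i,j,z)$ with $0\le i<w$, $0\le j<m$ and $z\in\{0,1\}^d$. We put $(i,j,z)\preceq(i',j',z')$ if $i=i'$ and $j\le j'$. The coordinate $z$ is drawn uniformly and independently at every step.

Each episode starts at $(i,j)=(w-1,m-1)$. It performs a descent on $i$, then a descent on $j$, and then keeps $(i,j)$ fixed until step $H$. This fits in the horizon because $wm\le T$. The reward at each step before $H$ is the decrease in $j/(2m)$.

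At step $H$, identify the actions with pairs $(u,b)\in[A/2]\times\{-1,1\}$, and call $(i,j,u)$ the *arm* of the episode. There are $M$ arms. An instance is specified by an arm $c=(i_c,j_c,u_c)$ and a vector $\theta\in\{0,1\}^d$. Let $\chi_\theta(z)=(-1)^{\langle\theta,z\rangle}$. The final reward is $j/(2m)+(1+Y)/4$, where $Y\in\{-1,1\}$ has mean $gb\chi_\theta(z)$ if the arm is $c$, and mean zero otherwise.

All returns lie in $[0,1]$, and

$$V_h^*(i,j,z)=\frac j{2m}+\frac14+\frac g4\,\mathbf 1\{(i_c,j_c)\text{ can be reached from }(i,j)\text{ at step }h\}.$$

This function is monotone, because it does not depend on $z$ and $g/4\le1/(2m)$. Let $\mathcal F$ contain one optimal pair for each instance. Then $|\mathcal F|\le M2^d\le4^d$, and Assumption 4.8 holds.

Let $N_c$ be the number of episodes with arm $c$. Any other arm costs $g/4$ in expectation, so

$$\mathbb ER(T)\ge\frac g4\,\mathbb E[T-N_c].\tag{10}$$

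**A rarely played arm.** Let $\mathbb P_0$ be the law of the interaction when $Y$ always has mean zero. Fix an arm $c$ with $\mathbb E_0N_c\le T/M$. By Markov's inequality, $\mathbb P_0(N_c\le n)\ge3/4$.

**Change of measure.** Let $z_t,b_t,Y_t$ be the values at step $H$ of episode $t$. Let $I_t$ indicate that episode $t$ is one of the first $n$ episodes with arm $c$. Define

$$\Lambda_t^\theta=\prod_{s\le t}\big(1+gI_sb_sY_s\chi_\theta(z_s)\big),\qquad\Lambda_t=2^{-d}\sum_\theta\Lambda_t^\theta.$$

These are martingales under $\mathbb P_0$. So is $(\Lambda_t^\theta)^2(1+g^2)^{-\sum_{s\le t}I_s}$, and therefore

$$\mathbb E_0(\Lambda_t^\theta)^2\le e^{g^2n}\le2^{d/2}.$$

The vector $z_t$ is uniform and independent of earlier episodes, and the functions $\chi_\theta$ are orthonormal. Using $|I_tb_tY_t|\le1$,

$$\mathbb E_0(\Lambda_t-\Lambda_{t-1})^2\le g^2\,\mathbb E_0\Big(2^{-d}\sum_\theta\Lambda_{t-1}^\theta\chi_\theta(z_t)\Big)^2=g^24^{-d}\sum_\theta\mathbb E_0(\Lambda_{t-1}^\theta)^2\le g^22^{-d/2}.$$

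Since $T\le2^{d/2}$, summing gives $\mathbb E_0(\Lambda_T-1)^2\le g^2$. Hence $\mathbb E_0|\Lambda_T-1|\le g\le1/16$.

On the event $\{N_c\le n\}$, the variable $\Lambda_T^\theta$ is the likelihood ratio of instance $(c,\theta)$ with respect to $\mathbb P_0$. Thus

$$2^{-d}\sum_\theta\mathbb P_{c,\theta}(N_c\le n)=\mathbb E_0\big[\Lambda_T\mathbf 1\{N_c\le n\}\big]\ge\frac34-\frac1{16}\ge\frac12.$$

For some $\theta$ we therefore have $\mathbb P_{c,\theta}(N_c\le T/2)\ge1/2$. For this instance, (10) gives

$$\mathbb ER(T)\ge\frac{gT}{16}=\frac T{32m}\ge\frac1{512}(wAd)^{1/3}T^{2/3}.\qquad∎$$

### A.6 Proof of Proposition 5.2

The states are $0,\dots,N-1$, and each episode starts at $N-1$. The first $H-1$ steps form a descent, as defined in Appendix A.5, and each pays the decrease of the state divided by $4N$. In model $\theta\in\{0,\dots,N-1\}$, the last step pays $\frac12\mathbf 1\{x_H\ge\theta\}$. The optimal values of this model are

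$$V_h^\theta(x)=\max_{0\le k\le\min(x,\,2^{H-h}-1)}\Big(\frac k{4N}+\frac12\mathbf 1\{x-k\ge\theta\}\Big),$$

where $k$ is an integer. They are non-decreasing in $x$. Let $\mathcal F$ contain one optimal pair for each model, and let the true parameter be $N-1$, so that $J^*=1/2$.

Hypothesis $\theta$ predicts the initial value $\frac12+(N-1-\theta)/(4N)$, which is strictly decreasing in $\theta$. Its policy ends at $x_H=\theta$. For $\theta<N-1$, playing this policy earns less than $1/4$ and refutes exactly the hypotheses $\theta'\le\theta$. An optimistic learner therefore plays $\theta=0,1,\dots,N-2$ in order, and loses at least $1/4$ each time.

For $\theta,\theta'<N-1$, the Bellman residual of hypothesis $\theta'$ at step $H$ under the policy of $\theta$ is $\frac12\mathbf 1\{\theta\ge\theta'\}$. This triangular matrix has rank $N-1$. It also gives an eluder sequence of length $N-1$, because the residual of $\theta$ vanishes under all earlier policies and equals $1/2$ under its own. Finally, each of the $N$ states is reached at step $H$ with probability one by some policy, so the coverability coefficient is at least $N$. ∎
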